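# Exact Online Instrumental Variable Regression: Gaussian Estimates at Every Instrument Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a fixed sample size, Instrumental Variable (IV) regression with instruments of unknown strength admits no unbiased estimator and no confidence interval of bounded length. We show that an online learner, who decides when to stop, can remove the effect of endogeneity *exactly*. Given a variance $v$, our algorithm E2SLS returns an estimate whose law is $\mathcal N(\beta,vI)$. This holds for every just- or over-identified model with bounded data and bounded $\beta$, without knowledge of the noise law or of the instrument strength $\mathfrak r>0$. The expected sample size is $O(\mathfrak r^{-2}(d_x/v+\log\log(1/\mathfrak r)))$, where $d_x$ is the number of covariates. The dependence on $\mathfrak r$ and $v$ is optimal. Exactness extends to unbounded sub-Gaussian noise.

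We then determine the price of endogeneity with its constant. At every bounded law $P$ with nondegenerate noise, the optimal expected sample size is $(1+o(1))\Lambda(P)/v$, where $\Lambda(P)$ is an explicit empirical-likelihood quantity. Thus $\Lambda(P)$ endogenous observations are worth one round of a randomised experiment. If we ask only for exact unbiasedness and covariance $vI$, the price falls to the semiparametric efficiency bound.

## 1 Introduction

**Example 1.1 (Learning from a weak nudge).** *A clinic wants the effect $\beta$ of attending a check-up on a health score. Patients who attend differ from those who do not, so attendance is endogenous. The clinic sends a reminder to a random half of its patients and uses the reminder as an IV. It does not know whether the reminder moves attendance by ten percentage points or by a tenth of a point, or in which direction.*

This is the weak instrument problem. If the strength of the IVs is unrestricted, no estimator based on a fixed number of observations is mean- or median-unbiased (Hirano and Porter, 2015). Every valid confidence set is unbounded with positive probability (Gleser and Hwang, 1987; Dufour, 1997). The normal approximation to Two-Stage Least Squares (2SLS) can be poor at any sample size. A known bound on $\beta$ does not restore accuracy, since a fixed sample may carry almost no information.

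**Online IV regression.** Della Vecchia and Basu (2023) study 2SLS on a data stream. They ask how much is lost to endogeneity, and how tools built for exogenous noise can be carried over. Their regret bounds assume that the *empirical* strength of the IVs is bounded below at every time, and they note that the estimate is biased in finite time. We use a freedom of the online model that their analysis leaves unused: the learner can wait.

**Example 1.1 (Continued).** *Patients arrive one at a time. The clinic would like to name a standard error, wait no longer than necessary, and receive a number distributed exactly as the result of an ideal randomised trial with Gaussian noise.*

This raises two questions.

1. *Can an endogenous stream be turned into an exactly Gaussian, unbiased estimate at every instrument strength?*
2. *How many endogenous observations are worth one exogenous observation?*

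**Our contributions.**

1. *An exact estimator.* E2SLS outputs $\mathcal N(\beta,vI)$ under every law in a nonparametric IV model (Theorems 3.2 and 3.3). Its sample size is optimal in $\mathfrak r$ and $v$. The bound on $\beta$ cannot be dropped, and with unbounded noise no exact procedure has finite expected sample size throughout the model (Theorem 3.4).

2. *The exchange rate.* We find the optimal constant in the sample size at each law with nondegenerate noise, and attain it at all of them simultaneously (Theorem 4.1). Exact unbiasedness costs nothing to first order. Exact normality can cost strictly more. Any exogenous Gaussian regression or linear bandit experiment can be simulated without error at the latter rate (Corollary 4.2).

These results concern sample size. We do not claim computational efficiency.

**Related work: IVs of unknown strength.** Andrews and Armstrong (2017) give an unbiased estimator when the sign of the first stage is known and the reduced form is Gaussian with known covariance. Its variance is infinite. Hwang and Liu (1992) study sequential confidence regions of finite diameter in errors-in-variables models. Dalal et al. (2024) and Oprescu et al. (2025) give asymptotic confidence sequences for IV parameters. These sequential results control coverage. We control the whole law of the error.

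**Related work: Sequential estimation.** Stein (1945) obtained an exact pivot of prescribed scale for a normal mean. Chow and Robbins (1965) and Lai and Siegmund (1983) use stopping to obtain asymptotic normality at a prescribed accuracy. Huber (2017) estimates a Bernoulli mean with a known law of relative error. Blanchet and Glynn (2015) remove bias from smooth functions of means by random truncation. For experiments with two states, information divergences describe the cost of sequential sampling (Morris and Strack, 2019) and exact comparison in large samples (Mu et al., 2021).

**Related work: Bernoulli factories.** A Bernoulli factory turns coins of unknown bias $p$ into a coin of bias $f(p)$ (Keane and O'Brien, 1994). Our mechanism adapts the envelopes of Nacu and Peres (2005) and their reverse-martingale form (Łatuszyński et al., 2011). That smoothness shortens the stopping time is known from Holtz et al. (2011). The new ingredients here are barriers that remain valid arbitrarily close to non-identification, and a first stage of sampling that attains the optimal constant.

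**Notations:** $\|\cdot\|$ is the Euclidean or Frobenius norm. For derivatives and multilinear forms it is the operator norm. $A^+$ is the pseudo-inverse. $\phi_\Sigma$ is the density of $\mathcal N(0,\Sigma)$, and $\phi_v=\phi_{vI}$. We write $d=d_x$. The letters $C,c$ denote positive universal constants that may change between lines.

## 2 Background: Instrumental variables and sequential procedures

The observations $(z_t,x_t,y_t)\in\mathbb R^{d_z}\times\mathbb R^{d_x}\times\mathbb R$ are i.i.d. with law $P$, where $d_z\ge d_x$ and
$$y_t=\beta^\top x_t+\eta_t .$$
The noise may depend on $x_t$ and may be heteroskedastic. We do not model the first stage.

**Assumption 2.1.**

1. **Exogeneity of $z$.** $\mathbb E[z\eta]=0$.
2. **Relevance.** $A=\mathbb E[zx^\top]$ satisfies $\mathfrak r=\sigma_{\min}(A)>0$. No lower bound on $\mathfrak r$ is known.
3. **Bounded parameter.** $\|\beta\|\le1$.

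Put $w_t=z_t(x_t^\top,y_t)$, a matrix with mean $(A,A\beta)$. We use two classes of laws satisfying Assumption 2.1:

- $\mathcal P$ contains those with $\|z\|,\|x\|,|y|\le1$.
- $\mathcal P_{\rm sg}\supset\mathcal P$ contains those with $\mathbb E\exp(\|w\|^2/2)\le e$.

Other known bounds reduce to these by rescaling. In particular, $\mathcal P_{\rm sg}$ covers bounded IVs with sub-Gaussian noise in both stages.

A *procedure* is a randomised stopping time $\tau$ together with an output $\widetilde\beta$. It must stop almost surely under every law in the class. It is *$v$-exact* if $\widetilde\beta\sim\mathcal N(\beta,vI)$ under every such law. Throughout, $0<v\le1$.

## 3 E2SLS: Exact two-stage least squares

For a matrix $\theta=(A,a)$ with $r(\theta)=\sigma_{\min}(A)>0$ and for $b\in\mathbb R^d$, define
$$\beta(\theta)=A^+a,\qquad q_\theta(b)=\phi_v(b-\beta(\theta)),$$
$$u(\theta,b)=\frac{\|b-\beta(\theta)\|}{\sqrt v},\qquad L(\theta,b)=\frac{1+u(\theta,b)}{r(\theta)\sqrt v}.$$
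The target density is $q_\theta$ at $\theta=\mathbb Ew$, and $L$ measures its sensitivity to $\theta$. Call $\theta$ *admissible* if $r(\theta)>0$, $\|\beta(\theta)\|\le2$ and $\|a-A\beta(\theta)\|\le r(\theta)$.

**Proposals.** Stage $k$ uses the first $n_k=2^kn_0$ observations, with $n_0=4$. Let $\hat\theta_k$ and $S_k$ be the sample mean and unbiased sample covariance of the $w_t$. Hats denote quantities evaluated at $\hat\theta_k$. In the just-identified case, $\hat\beta_k$ is the 2SLS estimate.

Let $\kappa$ be a large universal constant. Set $g_k=0$ unless $\hat\theta_k$ is admissible and $n_k\hat r_k^2\ge\kappa\log(k+2)$. When both conditions hold, set
$$g_k(b)=\Big[q_{\hat\theta_k}(b)-\frac{\langle S_k,\nabla_\theta^2q_{\hat\theta_k}(b)\rangle}{2n_k}-\Big(\frac{\kappa\hat L^2}{n_k}\Big)^{4/3}q_{\hat\theta_k}(b)\Big]_+. \tag{1}$$
This is the plug-in density, corrected for bias and reduced by a safety margin.

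**Topping up.** Let $F$ be a symmetric statistic of the first $n\le n_k$ observations. Write $\mathsf U_kF$ for its average over all $n$-subsets of the first $n_k$ observations. Given the unordered sample, this average recovers the law of what earlier stages have output, without knowledge of $P$. Each stage then adds the part of its proposal that is still missing.

> **Algorithm 1: E2SLS**
>
> **Input:** $v$. Set $\ell_{-1}=0$. For $k=0,1,\dots$:
>
> 1. Read the stream up to time $n_k$. Compute $g_k$ and $\bar\ell_k=\mathsf U_k\ell_{k-1}$.
> 2. Put $h_k=(g_k-\bar\ell_k)_+$. If $\int h_k>1-\int\bar\ell_k$, scale $h_k$ down to obtain equality.
> 3. Put $\ell_k=\bar\ell_k+h_k$.
> 4. With probability $\int h_k\big/(1-\int\bar\ell_k)$, stop and draw $\widetilde\beta$ from the density proportional to $h_k$.

Steps 1–3 define $\ell_k$ on every data set. We read $0/0$ as $0$.

### 3.1 Theoretical analysis

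**Barriers.** The first lemma holds for any increasing stage sizes, any nonnegative integrable symmetric proposals, and any target density $q$. A *barrier* at $(P,b)$ is a sequence of symmetric statistics $F_k$ of the first $n_k$ observations such that
$$F_k\ge g_k(b)/q(b),\qquad F_k\ge\mathsf U_kF_{k-1},\qquad \mathbb E_PF_k\le1 .$$

**Lemma 3.1 (Barrier principle).** *Algorithm 1 satisfies $P(\tau>n_k)\le\mathbb E_P(1-\int g_k)_+$. If this tends to zero and there is a barrier at $(P,b)$ for every $b$, then the output has density $q$ under $P$.*

Barriers appear only in the analysis, so they may depend on the unknown $P$. This is why no lower bound on $\mathfrak r$ is needed.

**Theorem 3.2 (Exact law of E2SLS).** *E2SLS is $v$-exact on $\mathcal P$. For every $P\in\mathcal P$,*
$$\mathbb E_P\tau\le\frac C{\mathfrak r^2}\Big(\underbrace{\frac{d_x}v}_{\text{estimation}}+\underbrace{\log\log\frac9{\mathfrak r}}_{\text{unknown strength}}\Big).$$

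**Theorem 3.3 (Unbounded noise).** *Replace (1) by $g_k=q_{\hat\theta_k}[1-(\kappa\hat L^2/n_k)^{1/4}]_+$. The resulting procedure is $v$-exact on $\mathcal P_{\rm sg}$. For every $p\in(0,1)$, with probability at least $1-p$,*
$$\tau\le \frac C{\mathfrak r^2}\Big(\frac{d_x}{vp^4}+\log\log\frac9{\mathfrak r}\Big).$$

**Lower bounds.** For $r(1+|\beta|)\le1/2$, define a law on $\{\pm1\}^3$ by
$$P_{r,\beta}(z,x,y)=\tfrac18(1+rzx+r\beta zy).$$
It has strength $r$ and parameter $\beta$.

**Theorem 3.4 (Necessity).** *Let $d_x=d_z=1$.*

*(a) Every $v$-exact procedure on $\mathcal P$ satisfies $\mathbb E_{P_{r,0}}\tau\ge1/(4r^2v)$ for $0<r\le1/4$, and*
$$\limsup_{r\to0}\frac{r^2\,\mathbb E_{P_{r,0}}\tau}{\log\log(1/r)}\ge\frac1{10}.$$

*(b) If the bound on $\beta$ is dropped from $\mathcal P$, no procedure has an error $\widetilde\beta-\beta$ whose law is the same for all $P$.*

*(c) Every $v$-exact procedure on $\mathcal P_{\rm sg}$ has $\mathbb E_P\tau=\infty$ whenever $|\beta|<1$ and $\mathbb E_P\exp(\|w\|^2/2)<e$.*

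The proofs are in Appendices B and C.

**Discussion.**

1. *Inference.* The output is unbiased. For every unit vector $e$, the interval $e^\top\widetilde\beta\pm z_{1-p/2}\sqrt v$ has coverage exactly $1-p$, where $z_{1-p/2}$ is the normal quantile. Tests on any subvector have their textbook size and power. Weak instruments affect only the waiting time.

2. *Meaning of exactness.* The law is taken over the data and the algorithm's randomisation. It is not conditional on $\tau$.

## 4 The exchange rate between endogenous and exogenous data

Let $\psi(\beta')=z(y-x^\top\beta')$ and $\Omega=\mathbb E[\psi(\beta)\psi(\beta)^\top]$. Call $P\in\mathcal P$ *regular* if $\Omega$ is invertible. The semiparametric efficiency bound is then $V=(A^\top\Omega^{-1}A)^{-1}$ (Chamberlain, 1987). Define
$$\mathcal I_P(\beta')=\sup_{\|\lambda\|(1+\|\beta'\|)<1}\mathbb E_P\log\big(1+\lambda^\top\psi(\beta')\big),\qquad
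\Lambda(P)=\sup_{\|\beta'\|\le1,\ \beta'\ne\beta}\frac{\|\beta'-\beta\|^2}{2\,\mathcal I_P(\beta')}.$$
The function $\mathcal I_P$ is a population version of the empirical likelihood criterion (Qin and Lawless, 1994). It is the evidence that one observation gives against $\beta'$.

**Theorem 4.1 (Exchange rates).**

*(a) Every $v$-exact procedure on $\mathcal P$ has $v\,\mathbb E_P\tau\ge\Lambda(P)$ for all $P\in\mathcal P$. There is a family of $v$-exact procedures on $\mathcal P$ such that, at every regular $P$,*
$$\lim_{v\to0}v\,\mathbb E_P\tau=\Lambda(P).$$

*(b) Every procedure that is unbiased with covariance $vI$ throughout $\mathcal P$ has $v\,\mathbb E_P\tau\ge\lambda_{\max}(V)$ at every regular $P$. There is a family of such procedures such that, at every regular $P$,*
$$\lim_{v\to0}v\,\mathbb E_P\tau=\lambda_{\max}(V).$$

Neither family depends on $P$. The proofs are in Appendices C and D.

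**Simulating exogenous feedback.** Consider an experiment in which an agent adaptively picks $x_1,\dots,x_T$ in the unit ball and receives $\beta^\top x_t$ plus independent $\mathcal N(0,1)$ noise. This includes exogenous online regression and linear bandits.

**Corollary 4.2.** *There is a simulator that reproduces this experiment exactly, for every agent and every $P\in\mathcal P$. At every regular $P$ it reads $(1+o(1))\Lambda(P)T$ endogenous observations in expectation. Every exact simulator reads at least $\Lambda(P)T$ in the worst case over agents.*

*Proof.* Draw $\widetilde\beta\sim\mathcal N(\beta,I/T)$ by Theorem 4.1(a). Draw independent $G_1,\dots,G_T\sim\mathcal N(0,I)$ with mean $\bar G$. The vectors $B_t=\widetilde\beta+G_t-\bar G$ are i.i.d. $\mathcal N(\beta,I)$. Answer the query $x_t$ with $x_t^\top B_t$ plus independent $\mathcal N(0,1-\|x_t\|^2)$ noise.

For the converse, fix $\beta'$ and let the agent always play the unit vector along $\beta-\beta'$. The transcripts under $\beta$ and $\beta'$ have KL divergence $T\|\beta-\beta'\|^2/2$. Apply Fact 2 and Lemma C.1 below, and take the supremum over $\beta'$. ∎

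**Discussion.**

1. *Why there are two rates.* Unbiasedness forces the learner to separate $\beta$ from nearby values. A Gaussian law also prescribes the probability of large errors, so the learner must gather evidence against every distant $\beta'$. We always have $\Lambda(P)\ge\lambda_{\max}(V)$, and the inequality can be strict. At $P_{r,0}$ we have $V=r^{-2}$. There $\psi(1)$ has mean $-r$ and second moment $2$, so $\mathcal I_P(1)=(1+o(1))r^2/4$ and $\Lambda\ge(2-o(1))r^{-2}$ as $r\to0$.

2. *Scope.* Corollary 4.2 transfers every guarantee of an exogenous algorithm to the simulated rounds. It does not bound regret incurred while the endogenous data are collected.

## 5 Conclusion and future works

An endogenous stream with valid IVs of any positive strength can be converted exactly into a Gaussian randomised experiment. At regular bounded laws the optimal rate of conversion is $\Lambda(P)$, and exact unbiasedness is available at the efficiency bound.

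Three questions remain. Algorithm 1 averages over exponentially many subsamples, and we do not know an efficient implementation. We do not know whether the factor $d_x$ in Theorem 3.2 is necessary. Finally, our argument uses exchangeability, so adaptively chosen IVs need a different idea.

## A Notations and useful results

From now on $\theta=\mathbb E_Pw$, $r=r(\theta)$ and $\delta_k=\hat\theta_k-\theta$. We use three standard facts.

**Fact 1** (from Ledoux and Talagrand, 1991, Theorem 6.21). There is a universal $c_0>0$ such that $\mathbb E\exp(c_0n_k\|\delta_k\|^2)\le2$ for all $P\in\mathcal P_{\rm sg}$.

**Fact 2** (Wald's identity and data processing; see Kaufmann et al., 2016). If a procedure stops almost surely under $P$ and $P'$, with output laws $Q$ and $Q'$, then $\mathrm{KL}(Q\|Q')\le\mathbb E_P\tau\cdot\mathrm{KL}(P\|P')$.

**Fact 3** (Hájek, 1960). Fix $K\ge2$. Draw $m$ points without replacement from $Km$ uniformly bounded vectors whose covariance tends to $S$. Then $\sqrt m$ times the difference between the sample mean and the population mean tends in law to $\mathcal N(0,(1-1/K)S)$.

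**Lemma A.1 (Perturbation).** *Fix $b$. Let $\hat\theta=\theta+\delta$ have $\hat r>0$. Put $\Delta=\|\hat\beta-\beta\|/\sqrt v$ and $c_1=1/20$.*

*(i) $|\hat r-r|\le\|\delta\|$ and $(1+\hat u)\Delta\le\sqrt2\,\hat L\|\delta\|$. If $\|\delta\|\le c_1r$, then $\hat\theta$ is admissible.*

*(ii) If $\hat\theta$ is admissible, then $q_{\hat\theta}\le e^{6L\|\delta\|}q_\theta$.*

*(iii) If $\min(L,\hat L)\|\delta\|\le c_1$, then $\hat L/L$ and $q_{\hat\theta}/q_\theta$ lie in $[1/2,2]$.*

*(iv) If $\hat\theta$ is admissible, then $\|\nabla_\theta^jq_{\hat\theta}\|\le C\hat L^jq_{\hat\theta}$ for $j\le4$.*

*Proof.* (i) The first claim is Weyl's inequality. The others follow from $\hat\beta-\beta=\hat A^+(\hat a-\hat A\beta)$ and
$$\|\hat a-\hat A\hat\beta\|\le\|\hat a-\hat A\beta\|\le\sqrt2\|\delta\|.$$

(ii) If $\|\delta\|\le r/2$, then $\|\hat\beta-\beta\|\le2\sqrt2\|\delta\|/r$. Otherwise $\|\hat\beta-\beta\|\le3\le6\|\delta\|/r$. Hence $(u^2-\hat u^2)/2\le u\Delta\le6L\|\delta\|$.

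(iii) Since $L\ge1/r$ and $\hat L\ge1/\hat r$, the hypothesis gives $|\hat r/r-1|\le0.06$. It also gives $|u-\hat u|\le\Delta\le1.5c_1/(1+\min(u,\hat u))$. Both claims follow.

(iv) With $\Pi=AA^+$, the differentials at a matrix of full column rank are
$$dA^+=-A^+(dA)A^++A^+A^{+\top}(dA)^\top(I-\Pi),\qquad d\Pi=(I-\Pi)(dA)A^++\text{its transpose}.$$
By induction, the $j$th derivative of $A^+$ at $\hat A$ has operator norm at most $C\hat r^{-j-1}$ for $j\le4$. For a perturbation $(E,f)$,
$$\beta(\hat\theta+(E,f))-\hat\beta=(\hat A+E)^+\big(\hat a-\hat A\hat\beta+f-E\hat\beta\big).$$
Admissibility now gives $\|\nabla^j\beta(\hat\theta)\|\le C\hat r^{-j}$. So the $j$th derivative of $\log q$ is at most $C\hat r^{-j}(\hat u/\sqrt v+\mathbb 1_{j\ge2}/v)\le C\hat L^j$. The chain rule finishes the proof. ∎

**Lemma A.2 (Subsampling).** *Suppose $\|w_t\|\le\sqrt2$ for all $t$, and let $\Psi(s)=e^s-1-s$.*

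*(i) If $j\le k$ and $0<\alpha\le n_j/16$, then $\mathsf U_ke^{\alpha\|\delta_j\|^2}\le\sqrt2\,e^{2\alpha\|\delta_k\|^2}$.*

*(ii) If $\zeta=\alpha/n_{k-1}\in(0,c]$, then $\mathsf U_k\Psi(\alpha\|\delta_{k-1}\|^2)\le\Psi\big((1+\sqrt\zeta)\alpha\|\delta_k\|^2\big)+C\zeta^{3/2}$.*

*Proof.* Let $n=n_{k-1}$. To draw a uniform half of $2n$ points, pair them at random and pick one from each pair with a fair sign. Given the pairing, $\delta_{k-1}=\delta_k+\xi$, where $\xi$ is a Rademacher sum whose covariance $\Sigma$ has trace at most $2/n$.

Write $e^{\alpha\|y\|^2}=\mathbb E\,e^{\sqrt{2\alpha}\langle G,y\rangle}$ with $G$ standard normal. Since $\cosh a\le e^{a^2/2}$, replacing $\xi$ by a $\mathcal N(0,\Sigma)$ vector can only increase $\mathbb Ee^{\alpha\|\delta_k+\xi\|^2}$. Put $\sigma=\alpha\operatorname{tr}\Sigma\le2\alpha/n$, $s=\alpha\|\delta_k\|^2$ and $s'=s/(1-2\sigma)$. The Gaussian integral gives
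$$\mathbb Ee^{\alpha\|\delta_k+\xi\|^2}\le(1-2\sigma)^{-1/2}e^{s'}. \tag{2}$$

(i) By (2), one halving replaces $\alpha$ by $\alpha'$ with $1/\alpha'=1/\alpha-4/n$, at the cost of a factor $\sqrt{\alpha'/\alpha}$. Iterate, using $\sum_{i\ge j}4/n_i\le1/(2\alpha)$.

(ii) We have $\mathbb E\,\alpha\|\delta_k+\xi\|^2=s+\sigma$. Subtracting $1+s+\sigma$ from (2) gives
$$\mathbb E\Psi(\alpha\|\delta_k+\xi\|^2)\le\Psi(s')+C\zeta(e^{s'}-1)+C\zeta^2 .$$
For small $\zeta$ we have $(1+\sqrt\zeta)s\ge(1+\sqrt\zeta/2)s'$. By convexity,
$$\Psi((1+\sqrt\zeta)s)\ge\Psi(s')+\tfrac12\sqrt\zeta\,s'(e^{s'}-1).$$
The difference $(C\zeta-\frac12\sqrt\zeta s')(e^{s'}-1)$ is positive only for $s'\le2C\sqrt\zeta$, and there it is $O(\zeta^{3/2})$. ∎

## B Analysis of E2SLS

### B.1 Proof of Lemma 3.1

Let $\mathcal D_k$ be the unordered first $n_k$ observations. We claim that, given $\mathcal D_k$, the output on $\{\tau\le n_k\}$ has sub-density $\ell_k$.

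Assume this for $k-1$. The new observations are independent of the earlier run. Given $\mathcal D_k$, the set $\mathcal D_{k-1}$ is a uniform subset. So, given $\mathcal D_k$, the earlier output has sub-density $\bar\ell_k$, and stage $k$ is reached with probability $1-\int\bar\ell_k$. Step 4 depends only on $\mathcal D_k$ and fresh randomness, so it adds exactly $h_k$. This proves the claim.

By construction, $\int\ell_k\ge\min(1,\int g_k)$, which gives the tail bound. Also $\ell_k\le\max(g_k,\mathsf U_k\ell_{k-1})$. By induction, any barrier satisfies $\ell_k(b)\le q(b)F_k$. The output density $\lim_k\mathbb E\ell_k$ is therefore at most $q$. Both integrate to one, so they are equal almost everywhere. ∎

### B.2 Bounding the stopping time

Let $\nu=4/3$ in Theorem 3.2 and $\nu=1/4$ in Theorem 3.3. Sections B.2–B.4 hold for any $n_0\ge4$.

For bounded data, $\operatorname{tr}S_k\le3$. By Lemma A.1(iv), the bracket in (1) is at most $(1+\zeta-\zeta^{4/3})q_{\hat\theta_k}$, where $\zeta=\kappa\hat L^2/n_k$ and $\kappa$ is large. So, for both proposals,
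$$g_k(b)>0\quad\Longrightarrow\quad\hat L^2\le4n_k/\kappa\ \text{ and }\ g_k(b)\le2q_{\hat\theta_k}(b). \tag{3}$$

Suppose $n_kr^2\ge4\kappa\log(k+2)$. On the event $\|\delta_k\|\le c_1r$, both conditions preceding (1) hold and $\hat r_k\ge r/2$. We have $\int\nabla^2_\theta q\,db=0$ and $\int(1+\hat u)^{2\nu}q_{\hat\theta_k}\,db\le Cd^\nu$. By Fact 1, the event fails with probability at most $2e^{-cn_kr^2}$. Lemma 3.1 gives
$$P(\tau>n_k)\le C\Big(\frac{\kappa d}{n_kr^2v}\Big)^\nu. \tag{4}$$
Since $k\le\log_2n_k$, the supposition holds once $n_k\ge C_\kappa r^{-2}\log\log(9/r)$. The sample size bounds in both theorems follow from (4), using $\mathbb E\tau=n_0+\sum_kn_kP(\tau>n_k)$ for the first.

It remains to construct barriers. Fix $(P,b)$, and put $L=L(\theta,b)$ and $X_k=g_k(b)/q_\theta(b)$.

### B.3 The early stages

**Lemma B.1.** *Given $C_*\ge1$ and $c_2>0$, the following holds for all $\kappa$ large enough in terms of these two constants. There are deterministic $\pi_k\ge0$ with $\sum_k\pi_k\le c_2$ such that*
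$$X_k\le\pi_k\exp(c_2n_k\|\delta_k\|^2)\qquad\text{whenever }n_k<C_*L^2 .$$

*Proof.* Drop the index $k$ and suppose $X>0$. By (3), $\hat L<L/2$ for large $\kappa$. Lemma A.1(iii) then forces $\hat L\|\delta\|>c_1$. With Lemma A.1(i) and (3),
$$X\le2e^{\hat u\Delta+\Delta^2/2}\le e^{C\hat L^2\|\delta\|^2}\le e^{c_2n\|\delta\|^2/2}.$$

We next bound $n\|\delta\|^2$ from below. If $\|\delta\|\ge\hat r/2$, then $n\|\delta\|^2\ge\kappa\log(k+2)/4$. Otherwise $r\ge\hat r/2$, so
$$L\le2\hat L(1+\Delta)\le C\hat L^2\|\delta\|\le Cn\|\delta\|/\kappa,$$
which gives $n\|\delta\|^2\ge c\kappa^2L^2/n$.

Hence the bound holds with
$$\pi_k=(k+2)^{-c_2\kappa/8}+\exp\big(-c\,c_2\kappa^2L^2/(2n_k)\big)$$
for $n_k<C_*L^2$, and $\pi_k=0$ otherwise. The ratios $L^2/n_k$ in this range form a geometric sequence above $1/C_*$. So $\sum_k\pi_k\to0$ as $\kappa\to\infty$, uniformly in $L$ and $n_0$. ∎

### B.4 The barrier for bounded data

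The next proposition completes the proof of Theorem 3.2. Inequality (5) is used in Appendix D.

**Proposition B.2.** *For suitable universal $\kappa$ and $c_2$, every $P\in\mathcal P$ and every $b$ admit a barrier with*
$$F_0\ge c_2\exp\big(c_2\min(n_0,L^2)\|\delta_0\|^2\big). \tag{5}$$

*Proof.* Choose constants in this order: $C_\alpha$ large, then $C_*/C_\alpha$ large, then $c_2=\min\{1/16,\,C_\alpha/(2C_*)\}$, then $\kappa$ large. Put $\alpha=C_\alpha L^2$. Let $k_*$ be the first $k$ with $n_k\ge C_*L^2$.

**Step 1: A polynomial term.** Let $p(\delta)$ be the cubic Taylor polynomial of $q_{\theta+\delta}(b)/q_\theta(b)$ at $0$. Replace each multilinear term of $p$ by its average over tuples of distinct vectors among $w_1-\theta,\dots,w_{n_k}-\theta$. Call the resulting U-statistic $M_k$. Then $\mathbb EM_k=1$ and $\mathsf U_kM_{k-1}=M_k$.

Separating the repeated indices and using Lemma A.1(iv),
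$$\Big|M_k-p(\delta_k)+\frac{\langle S_k,\nabla^2p(0)\rangle}{2n_k}\Big|\le CL^3\Big(\frac{\|\delta_k\|}{n_k}+\frac1{n_k^2}\Big). \tag{6}$$

**Step 2: A penalty term.** Put $\alpha_{k_*}=\alpha$ and $\alpha_k=\alpha_{k-1}(1+\sqrt{\alpha_{k-1}/n_{k-1}})$. Since $\alpha/n_{k_*}\le C_\alpha/C_*$ is small, all $\alpha_k$ lie in $[\alpha,2\alpha]$. For $k\ge k_*$, let
$$Y_k=\Psi(\alpha_k\|\delta_k\|^2)-C_3(\alpha/n_k)^{3/2}.$$
Lemma A.2(ii) gives $\mathsf U_kY_{k-1}\le Y_k$ for a universal $C_3$. So $\mathbb EY_k$ is nondecreasing. It tends to $0$ by bounded convergence, hence $\mathbb EY_k\le0$.

Set $F_k=M_k+Y_k$ for $k\ge k_*$, so that $\mathbb EF_k\le1$. With $s=\alpha\|\delta_k\|^2$, inequality (6) gives $|M_k-1|\le C(1+s)^{3/2}/\sqrt{C_\alpha}$. Also $1+\Psi(s)\ge0.6e^s$. Our choice of constants therefore yields
$$F_k\ge\tfrac12e^{\alpha\|\delta_k\|^2},\qquad k\ge k_*. \tag{7}$$

**Step 3: Domination for $k\ge k_*$.** Drop the index and suppose $X>0$. If $L\|\delta\|>c_1$, then (3), Lemma A.1(ii) and (7) give $X\le2e^{6L\|\delta\|}\le F$, because $C_\alpha$ is large.

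Suppose instead that $L\|\delta\|\le c_1$. Parts (i), (iii) and (iv) of Lemma A.1 apply along the segment from $\theta$ to $\hat\theta$. Expand $q_{\hat\theta}$ to third order and $\nabla^2q_{\hat\theta}$ to order zero, and use (6):
$$X\le M+C\Big(L^4\|\delta\|^4+\frac{L^3\|\delta\|}n+\frac{L^3}{n^2}\Big)-\frac12\Big(\frac{\kappa L^2}{4n}\Big)^{4/3}.$$
By Young's inequality and $L^2\le n$, the middle term is at most $CL^4\|\delta\|^4+C(L^2/n)^{4/3}$. On the other hand,
$$Y\ge\tfrac12C_\alpha^2L^4\|\delta\|^4-C_3C_\alpha^{3/2}(L^2/n)^{4/3}.$$
So $X\le M+Y$ when $C_\alpha$ and then $\kappa$ are large.

**Step 4: Joining the early stages.** Take $\pi_j$ from Lemma B.1 and increase $\pi_0$ by $c_2$. For $k<k_*$, set
$$F_k=\sum_{j\le k}\pi_j\,\mathsf U_k\exp(c_2n_j\|\delta_j\|^2).$$
Then $F_k\ge X_k$ and $F_k\ge\mathsf U_kF_{k-1}$.

For $j<k_*$ we have $2c_2n_j\le\alpha$. If $k_*>0$, Lemma A.2(i) and (7) give
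$$\mathsf U_{k_*}F_{k_*-1}\le2\sqrt2\,c_2\,e^{\alpha\|\delta_{k_*}\|^2}\le F_{k_*}.$$
This also shows $\mathbb EF_k\le1$ for $k<k_*$. Finally, (5) follows from (7) if $k_*=0$, and from $\pi_0\ge c_2$ otherwise. ∎

### B.5 The barrier for unbounded noise

We now complete the proof of Theorem 3.3. Here $n_0=4$. Let $k_*$ be the first $k$ with $n_k\ge C_*L^2$, where $C_*>8$. Since $L^2\ge r^{-2}\ge1/2$, we have $n_{k_*}<2C_*L^2$. Define
$$s_k=\min(1,2^{-(k-k_*)/4}),\qquad R_k=(X_k-1+s_k)_+,$$
$$F_k=\max(1-s_k,\ \mathsf U_kF_{k-1})+R_k,\qquad F_{-1}=0.$$
The first two barrier conditions hold by definition. We show $\mathbb EF_k\le1$.

**Step 1: The remainders are small.** Let $k\ge k_*$ and $\kappa\ge8C_*$. If $L\|\delta_k\|\le c_1$, Lemma A.1 gives $X_k\le(1-s_k)(1+CL\|\delta_k\|)$. Otherwise $R_k\le X_k\le e^{6L\|\delta_k\|}$. In both cases,
$$R_k\le CL\|\delta_k\|e^{6L\|\delta_k\|}.$$
Fact 1 gives $\|R_k\|_{L^2}\le CL/\sqrt{n_k}\le Cs_k/\sqrt{C_*}$.

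For $k<k_*$, Lemma B.1 with $c_2\le c_0/2$ gives $\|R_k\|_{L^2}\le\sqrt2\pi_k$. Put $\varepsilon=1/200$. Choosing $C_*$, then $c_2$, then $\kappa$, we obtain $\|F_{k_*}\|_{L^2}\le\varepsilon$ and $\|R_k\|_{L^2}\le\varepsilon s_k$ for $k>k_*$.

**Step 2: A recursion.** Let $\mu_k$ and $\sigma_k$ be the mean and standard deviation of $F_k$. The statistic $\mathsf U_kF_{k-1}$ is a conditional expectation of the average of $F_{k-1}$ over two independent half-samples. Its standard deviation is thus at most $\sigma_{k-1}/\sqrt2$. Taking the maximum with a constant does not increase it. For $k>k_*$,
$$\sigma_k\le\frac{\sigma_{k-1}}{\sqrt2}+\varepsilon s_k,\qquad\mu_k\le\max(1-s_k,\mu_{k-1})+\sigma_{k-1}+\varepsilon s_k .$$
Since $s_{k-1}=2^{1/4}s_k$, induction gives $\sigma_k\le7\varepsilon s_k$ and $\mu_k\le1-s_k/2$ for all $k\ge k_*$. The earlier means are at most $\mu_{k_*}$. ∎

## C Lower bounds

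### C.1 Proof of Theorem 3.4

**(a)** The $\chi^2$ bound gives $\mathrm{KL}(P_{r,0}\|P_{r,1})\le2r^2$ and $\mathrm{KL}(P_{r,0}\|P_{0,0})\le r^2$. The first claim follows from Fact 2, since the two output laws have divergence $1/(2v)$.

For the second we follow the idea of Farrell (1964). The event $\{\widetilde\beta\le1/2\}$ is more likely under $P_{r,0}$ than under $P_{r,1}$ by at least $0.38$. By Pinsker's inequality, the laws of the first $\lfloor1/(200r^2)\rfloor$ observations are within total variation $0.08$. Hence $P_{r,0}(\tau>1/(200r^2))\ge0.3$.

Suppose that $r^2\mathbb E_{P_{r,0}}\tau\le0.1\log\log(1/r)$ for all small $r$. Put $r_j=e^{-j^2}$ and
$$E_j=\{1/200<r_j^2\tau\le2\log j\}.$$
Markov's inequality gives $P_{r_j,0}(E_j)\ge0.2$ for large $j$. Apply Fact 2 to the procedure that is cut off at time $2r_j^{-2}\log j$ and outputs the indicator of $E_j$:
$$0.2\log j\ge0.2\log\frac1{P_{0,0}(E_j)}-\log2 .$$
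So $P_{0,0}(E_j)\ge1/(32j)$. This is impossible, because the $E_j$ are disjoint for large $j$.

**(b)** Choose $n$ and $M$ such that $\{\tau\le n,\ |\widetilde\beta|\le M\}$ has probability at least $1/2$ under $P_{1/4,0}$. Any two laws $P_{r,\beta}$ have likelihood ratio at least $1/3$. So this event has probability at least $3^{-n}/2$ under all of them. Letting $\beta\to\infty$ shows that the error laws are not even tight.

**(c)** Let $P_\varepsilon$ replace each observation by $(z,x,y)=(1,0,M)$ with probability $\varepsilon$. For small $\varepsilon$, this law lies in $\mathcal P_{\rm sg}$ and has parameter $\beta+\varepsilon M/((1-\varepsilon)A)$. By coupling, the two output laws are within total variation $\varepsilon\mathbb E_P\tau$. By exactness, their distance is $(1+o(1))\varepsilon M/(r\sqrt{2\pi v})$. Let $\varepsilon\to0$ and then $M\to\infty$. Jacob and Thiery (2015) use a similar contamination argument. ∎

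### C.2 The lower bounds in Theorem 4.1

The next lemma is a multivariate form of a duality of Honda and Takemura (2010).

**Lemma C.1.** *For $P\in\mathcal P$ and $\|\beta'\|\le1$,*
$$\inf\{\mathrm{KL}(P\|P'):P'\in\mathcal P\text{ has parameter }\beta'\}\le\mathcal I_P(\beta').$$

*Proof.* Write $\psi=\psi(\beta')$ and $R=1+\|\beta'\|$. As the observation varies over its domain, $\psi$ covers the ball of radius $R$.

Let $\lambda$ maximise $\mathbb E\log(1+\lambda^\top\psi)$ over $\|\lambda\|\le(1-\varepsilon)/R$. The gradient $\mathbb E[\psi/(1+\lambda^\top\psi)]$ is either zero, in which case put $\mu=0$, or equals $\mu\lambda/\|\lambda\|$ with $\mu>0$ and $\lambda$ on the boundary.

The measure $P/(1+\lambda^\top\psi)$ has mass $1-\mu\|\lambda\|\ge0$. If $\mu>0$, add an atom of mass $\mu/R$ at a point where $\psi=-R\lambda/\|\lambda\|$. The resulting measure integrates $\psi$ to zero, and its mass is $1+\mu\varepsilon/R\le1/(1-\varepsilon)$. Its normalisation $P'$ satisfies
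$$\mathrm{KL}(P\|P')\le\mathcal I_P(\beta')-\log(1-\varepsilon).$$

To ensure relevance, mix $P'$ with weight $s$ of the law in which $x$ is uniform on the unit sphere, $z=(x,0)$ and $y=x^\top\beta'$. For the mixture, $\det(A^\top A)$ is a polynomial in $s$ that is nonzero at $s=1$. So relevance holds for arbitrarily small $s$. The divergence grows by at most $-\log(1-s)$. ∎

Fact 2 and Lemma C.1 give $\mathbb E_P\tau\cdot\mathcal I_P(\beta')\ge\|\beta-\beta'\|^2/(2v)$ for every $v$-exact procedure. This is the lower bound in (a). With Theorem 3.2, it also shows $\Lambda(P)<\infty$.

Now let $P$ be regular. Let $\chi(s)=(s-\log(1+s))/s^2$, with $\chi(0)=1/2$. For $\rho\ge0$ and a unit vector $e$, define
$$\Phi(\beta',\rho,e,\gamma)=\mathbb E\big[\gamma^\top zx^\top e-(\gamma^\top\psi(\beta'))^2\,\chi(\rho\gamma^\top\psi(\beta'))\big]. \tag{8}$$
Call $\gamma$ *feasible* if $\rho\|\gamma\|(1+\|\beta'\|)<1$.

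Take $\beta'=\beta-\rho e$. For $\rho>0$ we have $\Phi=\rho^{-2}\mathbb E\log(1+\rho\gamma^\top\psi(\beta'))$, so its supremum over feasible $\gamma$ is $\mathcal I_P(\beta')/\rho^2$. As $\rho\to0$, these concave functions of $\gamma$ converge locally uniformly to $\gamma^\top Ae-\frac12\gamma^\top\Omega\gamma$. The limit has a unique maximiser, so the suprema converge:
$$\mathcal I_P(\beta-\rho e)/\rho^2\to\tfrac12e^\top V^{-1}e. \tag{9}$$
Up to sign, the directions along which $\beta-\rho e$ stays in the unit ball for small $\rho$ are dense. Hence $\Lambda(P)\ge\lambda_{\max}(V)$.

The lower bound in (b) is a sequential Cramér–Rao inequality (Wolfowitz, 1947). Here is a direct proof. Let $P'$ have parameter $\beta-\rho e$, and put
$$Y=\frac\rho v\,e^\top(\widetilde\beta-\beta),\qquad f=\log(1+Y+Y^2/2).$$
The prescribed mean and covariance give $\log\mathbb E_{P'}e^f\le-\rho^2/(2v)+\rho^4/(2v^2)$. Also $|f-Y|\le C\min(Y^2,|Y|^3)$, so dominated convergence gives $\mathbb E_Pf=o(\rho^2)$. By the variational formula for KL,
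$$\mathrm{KL}(Q\|Q')\ge\mathbb E_Pf-\log\mathbb E_{P'}e^f\ge(1-o(1))\frac{\rho^2}{2v},$$
uniformly over such $P'$. Fact 2, Lemma C.1 and (9) give $v\mathbb E_P\tau\ge1/(e^\top V^{-1}e)$. Take the supremum over $e$. ∎

## D Attaining the exchange rates

We place one efficient stage in front of E2SLS. It almost always stops, and the later stages supply the missing probability.

### D.1 Proof of the upper bound in Theorem 4.1(a)

**Step 1: The preliminary stage.** Fix the following parameters:

- rationals $t,r_0>0$ and $\varepsilon\in(0,1/2)$;
- a finite set $\Gamma\subset\mathbb Q^{d_z}$;
- an invertible rational matrix $W$ of operator norm at most $1$.

We take an integer $K$ large in terms of these, and then an integer $m$ large in terms of $K$. Put
$$v=t/m,\qquad n_0=Km,\qquad s=K^{-5/4},\qquad u_0=\log K .$$

Replace $z$ by $Wz$ in the definition of $w$, but not in $\psi$. This maps $\mathcal P$ into itself and preserves $\beta$, so Appendix B applies. Let $\mathcal M$ be the closed set of matrices $(A,a)$ with $\sigma_{\min}(A)\ge r_0$, $\|A^+a\|\le3/2$ and $\|a-AA^+a\|\le r_0/2$.

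Start Algorithm 1 with an additional stage $-1$ of size $m$. From these $m$ observations compute $\hat\theta$, $S$, $\hat\beta$ and $\hat V=\nabla\beta(\hat\theta)S\nabla\beta(\hat\theta)^\top$. Set
$$g_{-1}(b)=(1-s)^2\,\phi_{vI-\hat V/m}(b-\hat\beta)$$
if the following two conditions hold, and $g_{-1}(b)=0$ otherwise.

- **(C1)** $\hat\theta\in\mathcal M$ and $\hat V\preceq(1-\varepsilon)tI$.
- **(C2)** For every $\|\beta'\|\le1$ with $\rho=\|b-\beta'\|\ge u_0\sqrt v$, some feasible $\gamma\in\Gamma$ satisfies
$$\sum_{i\le m}\log(1+\rho\gamma^\top\psi_i(\beta'))\ge(1+\varepsilon)\frac{\rho^2}{2v}.$$

Note that $g_{-1}\le(2\pi\varepsilon v)^{-d/2}$.

By Lemma 3.1, the procedure is $v$-exact if, for all $P\in\mathcal P$, all $b$ and all data,
$$\mathsf U_0g_{-1}(b)\le q_\theta(b)F_0, \tag{10}$$
where $F_0$ comes from Proposition B.2. Indeed, $F_{-1}=g_{-1}/q_\theta$ then extends the barrier. Steps 2 and 3 prove (10), with thresholds for $K$ and $m$ that do not depend on $P$. Write $u=\|b-\beta\|/\sqrt v$.

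**Step 2: The tails, $u\ge u_0$.** Apply (C2) at the true $\beta$, so that $\rho=u\sqrt v$:
$$\frac{g_{-1}(b)}{q_\theta(b)}\le\varepsilon^{-d/2}e^{-\varepsilon u^2/2}\sum_{\gamma\in\Gamma\text{ feasible}}\ \prod_{i\le m}(1+\rho\gamma^\top\psi_i(\beta)).$$
The factors are positive. By Maclaurin's inequality, the average of the product over $m$-subsets is at most $(1+\rho\gamma^\top\bar\psi)^m$, where $\bar\psi$ is the mean of $\psi_i(\beta)$ over all $n_0$ observations.

We have $\|\bar\psi\|\le\sqrt2\|W^{-1}\|\|\delta_0\|$. So this average is at most $\exp(Bu\|\delta_0\|/\sqrt v)$, with $B$ depending only on $t,\Gamma,W$. Hence
$$\frac{\mathsf U_0g_{-1}(b)}{q_\theta(b)}\le|\Gamma|\,\varepsilon^{-d/2}e^{-\varepsilon u_0^2/4}\exp\Big(\frac{B^2\|\delta_0\|^2}{\varepsilon v}\Big).$$
Since $r\le1$, we have $\min(n_0,L^2)\ge\min(Kt,u_0^2)/v$. For large $K$, (5) now gives (10).

**Step 3: The centre, $u<u_0$.** We claim that, for fixed large $K$ and $m\to\infty$, uniformly over $b$ and over all data sets of size $n_0$,
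$$\mathsf U_0g_{-1}(b)\le(1-s)g_0(b)+(2\pi v)^{-d/2}\big(2e^{-u_0^4/2}+o(1)\big). \tag{11}$$
This suffices. We have $q_\theta(b)\ge(2\pi v)^{-d/2}e^{-u_0^2/2}$, so the last term is at most $sc_2q_\theta(b)$ for large $K$ and $m$. Both $g_0$ and $c_2q_\theta$ are at most $q_\theta F_0$, and (10) follows.

To prove (11), take any sequence of data sets. Pass to a subsequence along which $(\hat\theta_0,S_0)$ converges to some $(\theta_\infty,S_\infty)$. The mean and covariance of a random $m$-subset converge in probability to the same limit. If the limit violates (C1), then $\mathsf U_0g_{-1}=o(v^{-d/2})$, and we are done.

Otherwise let $V_\infty\preceq(1-\varepsilon)tI$ be the limit of $\hat V$. By Fact 3 and the delta method, $(\hat\beta-\hat\beta_0)/\sqrt v$ tends in law to $\mathcal N(0,(1-1/K)V_\infty/t)$. Gaussian densities with covariance between $\varepsilon I$ and $I$ are uniformly bounded and Lipschitz in their argument and covariance. Put $y=(b-\hat\beta_0)/\sqrt v$ and $H=V_\infty/(tK)$. Then, uniformly in $b$,
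$$v^{d/2}\,\mathsf U_0g_{-1}(b)\le(1-s)^2\phi_{I-H}(y)+o(1).$$

If $\|y\|>u_0^2$, then $\phi_{I-H}(y)\le2(2\pi)^{-d/2}e^{-u_0^4/2}$, and (11) holds.

If $\|y\|\le u_0^2$, put $J(y)=\phi_I(y)-\frac12\langle H,\nabla^2\phi_I(y)\rangle$. Taylor expansion in the covariance gives
$$\phi_{I-H}(y)=J(y)+O(u_0^8/K^2)\,\phi_I(y).$$
Since $\theta_\infty\in\mathcal M$, the conditions preceding (1) eventually hold at stage $0$. Apply the chain rule in (1). The term containing $\nabla^2\beta$ contributes $O(\sqrt v)$ after rescaling, so
$$v^{d/2}g_0(b)\ge J(y)-O\big((u_0^4/K)^{4/3}\big)\phi_I(y)-o(1).$$
The implied constants depend only on $d,t,r_0$. Both relative errors are $o(s)$ as $K\to\infty$, and $J\ge\phi_I/2$ for large $K$. Thus $(1-s)\phi_{I-H}(y)\le v^{d/2}g_0(b)+o(1)$, which proves (11).

**Step 4: Tuning to a regular law.** Fix a regular $P$ and a rational $t>\Lambda(P)$. Choose $\varepsilon$ with $(1+3\varepsilon)\Lambda(P)<t$.

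Choose $W$ with $W^\top W$ close to a multiple of $\Omega^{-1}$. The probability limit of $\hat V$ is then close to $V$, so its largest eigenvalue is below $(1-\varepsilon)t$. Choose $r_0<\sigma_{\min}(WA)$. Now (C1) holds with probability tending to one.

To choose $\Gamma$, consider the compact set
$$\mathcal K=\{(\beta',\rho,e):\ \|\beta'\|\le1,\ \rho\ge0,\ \|e\|=1,\ \beta'=\beta-\rho e\}.$$
At each of its points, the supremum of (8) over feasible $\gamma$ is at least $1/(2\Lambda(P))$. For $\rho>0$ this is the definition of $\Lambda$. For $\rho=0$ it follows from $\Lambda\ge\lambda_{\max}(V)$.

So each point has a compact neighbourhood on which one rational $\gamma$ is feasible and satisfies $\Phi>(1+3\varepsilon)/(2t)$. The interiors of finitely many such neighbourhoods cover $\mathcal K$. Let $\Gamma$ consist of their vectors.

On (C1), draw $b\sim\mathcal N(\hat\beta,vI-\hat V/m)$. Stage $-1$ stops with probability $(1-s)^2$ times the probability that both conditions hold at this $b$. Since $b\to\beta$ in probability, all triples with $\beta'=b-\rho e$ lie in the cover with probability tending to one. For such a triple,
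$$\frac1{m\rho^2}\sum_{i\le m}\log(1+\rho\gamma^\top\psi_i(\beta'))=\hat\Phi(\beta',\rho,e,\gamma)+\frac{\gamma^\top\bar\psi(b)}\rho ,$$
where $\hat\Phi$ and $\bar\psi$ are averages over the $m$ observations.

By the uniform law of large numbers, $\hat\Phi>(1+2\varepsilon)/(2t)$ on each neighbourhood, with probability tending to one. Then (C2) holds provided that
$$\max_{\gamma\in\Gamma}\|\gamma\|\cdot\frac{\|\bar\psi(b)\|}{\sqrt v}\le\frac{\varepsilon u_0}{2t}.$$
The vector $\bar\psi(b)/\sqrt v$ has a Gaussian limit that does not depend on $K$. The limiting failure probability is therefore at most $e^{-c'\log^2K}=o(s)$, for some $c'>0$ and large $K$.

Hence $P(\tau>m)\le3s$ for large $K$ and then large $m$. With (4),
$$\mathbb E_P\tau\le m+3sKm+\sum_{k\ge0}n_kP(\tau>n_k)\le m\big(1+3K^{-1/4}+O(K^{-1/3})\big).$$
Since $vm=t$, we can make $v\mathbb E_P\tau$ arbitrarily close to $\Lambda(P)$.

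**Step 5: Removing the dependence on $P$.** There are countably many parameter choices. List those that give an exact procedure on $\mathcal P$, with variances $v_j\le1$ and stopping times $\tau_j$. Step 4 shows that $\inf_jv_j\mathbb E_P\tau_j\le\Lambda(P)$ at every regular $P$. By (4), $\|\tau_j\|_{L^{5/4}}\le C_j\mathfrak r^{-3}$, where $C_j$ does not depend on $P$.

Given the desired $v$, put $N=\lceil v^{-1/2}\rceil$. Choose $j_{\max}\to\infty$ so slowly that $\sum_{j\le j_{\max}}C_j=o(N^{1/5})$. Then proceed as follows.

1. Run each of the first $j_{\max}$ procedures $N$ times on fresh data.
2. Select the $j$ that minimises $v_j$ times its average stopping time.
3. Average $\lceil v_j/v\rceil$ fresh outputs of that procedure.
4. Add independent Gaussian noise to bring the covariance to $vI$.

Given the selected index, the output is $\mathcal N(\beta,vI)$ under every $P\in\mathcal P$.

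The trial runs cost $o(1/v)$ observations in expectation. For independent centred variables, $\mathbb E|\sum Z_i|^{5/4}\le2\sum\mathbb E|Z_i|^{5/4}$ (von Bahr and Esseen, 1965). So the expected largest error in estimating the rates $v_j\mathbb E_P\tau_j$ is at most
$$4\mathfrak r^{-3}N^{-1/5}\sum_{j\le j_{\max}}C_j=o(1).$$
Rounding up the number of final runs also costs $o(1/v)$. Therefore $\limsup_{v\to0}v\mathbb E_P\tau\le\inf_jv_j\mathbb E_P\tau_j\le\Lambda(P)$. ∎

### D.2 Proof of the upper bound in Theorem 4.1(b)

We add a rare wide component to the target, so that distant alternatives need little evidence. A superscript $(v)$ or $(1)$ indicates the variance used in Section 3.

**Step 1: The modified procedure.** With $\omega=v^2$, use the target and proposals
$$(1-\omega)q_\theta^{(v)}+\omega q_\theta^{(1)},\qquad(1-\omega)g_k^{(v)}+\omega g_k^{(1)}\quad(k\ge0).$$
Dividing $(1-\omega)q^{(v)}_\theta F_k^{(v)}+\omega q^{(1)}_\theta F_k^{(1)}$ by the target gives a barrier, and (4) still holds.

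At stage $-1$ use $(1-\omega)g_{-1}$, with one change. For a new rational parameter $\rho_0>0$, replace the factor $1+\varepsilon$ in (C2) by $\varepsilon$ when $\rho>\rho_0$.

**Step 2: Exactness.** If $\|b-\beta\|\le\rho_0$, then (10) holds as before. Otherwise $u>\rho_0/\sqrt v\ge u_0$ for large $m$, and the argument with Maclaurin's inequality gives
$$\mathsf U_0g_{-1}(b)\le|\Gamma|(2\pi\varepsilon v)^{-d/2}\exp\big(-\varepsilon u^2/2+Bu\|\delta_0\|/\sqrt v\big).$$

If $B\|\delta_0\|/\sqrt v\le\varepsilon u/4$, the exponent is at most $-\varepsilon\|b-\beta\|^2/(4v)$. For large $m$, uniformly over $\|b-\beta\|>\rho_0$, the right side is then at most $c_2\omega q_\theta^{(1)}(b)\le\omega q_\theta^{(1)}(b)F_0^{(1)}$.

In the opposite case, $\|\delta_0\|^2>\varepsilon^2u^2v/(16B^2)$. For large $K$, (5) gives $F_0^{(v)}\ge c_2e^{u^2}$. For large $m$, it follows that
$$q_\theta^{(v)}(b)F_0^{(v)}\ge(2\pi\varepsilon v)^{-d/2}\ge\mathsf U_0g_{-1}(b).$$

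In both cases the barrier extends to stage $-1$. The output thus has exactly the mixture law. It is unbiased with covariance $v'I$, where $v'=(1-\omega)v+\omega\le v(1+v)$.

**Step 3: Efficiency.** Fix a regular $P$ and a rational $t>\lambda_{\max}(V)$. Choose $\varepsilon$ with
$$(1+3\varepsilon)\lambda_{\max}(V)<t\qquad\text{and}\qquad3\varepsilon\Lambda(P)<t.$$
Cover $\mathcal K\cap\{\rho=0\}$ by finitely many neighbourhoods on which $\Phi>(1+3\varepsilon)/(2t)$. For small $\rho_0$, they also cover $\mathcal K\cap\{\rho\le\rho_0\}$. Cover all of $\mathcal K$ by finitely many neighbourhoods on which $\Phi>3\varepsilon/(2t)$.

Let $\Gamma$ contain the vectors of both covers. Each cover exceeds its threshold in (C2) by the same margin as before. So Step 4 of Section D.1 applies, with an additional failure probability $\omega\to0$. We can therefore make $v'\mathbb E_P\tau$ arbitrarily close to $\lambda_{\max}(V)$.

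Finally, apply the selection in Step 5 of Section D.1 with $v_j'$ in place of $v_j$. Given the selected index, the output has mean $\beta$ and covariance $vI$ under every $P\in\mathcal P$. Its sample size satisfies $\limsup_{v\to0}v\mathbb E_P\tau\le\lambda_{\max}(V)$ at every regular $P$. ∎
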